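# Can Agents with Perfect Causal Graphs be Fooled by Policy Cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who fits a perfect directed acyclic graph to steady-state data makes unbiased forecasts (Spiegler (2020)). I ask whether this protection survives when he refits the graph to accumulating data while a principal varies her action over time, in a finite and time-invariant environment. It survives in all such environments if and only if every other variable is either linked to the action or disconnected from it. I also determine the exact extent of the failure. If a variable is connected to the action and the graph has $k$ minimal separators between them, the long-run average forecast cannot exceed the expected $k$-th record value of the variable's empirical distribution. In suitable environments with many actions and values, a deterministic cycle holds *every* late forecast arbitrarily close to this bound, even though the variable is i.i.d. and beyond the principal's influence. Against a perfect graph, two actions never suffice for a persistent bias, whereas three can. When memory fades slowly, a given environment is exploitable if and only if a symmetry condition fails.

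## 1 Introduction

Those who gain from surprising others have little reason to keep to a routine. A tax authority rotates the items it audits, a retailer moves between pricing formats, and a central bank revises its operating procedure. The people who try to anticipate them must work with a record in which old and new regimes are mixed together.

Spiegler (2020) asks which causal misperceptions allow such people to be systematically fooled. His agent fits a directed acyclic graph (DAG) to the long-run distribution of the variables and makes forecasts after seeing a principal's action. The forecasts are correct on average, for every distribution, if and only if the DAG is *perfect*, meaning that any two parents of a node are linked. An agent with a perfect DAG may misjudge the consequences of every action, but no randomization over actions turns these mistakes into a bias.

This result concerns steady states. It says that the agent's errors cancel when actions are weighted by their frequencies *in his data*. A principal who moves repeatedly need not respect those frequencies. She can play whichever action is currently misjudged in her favor. Doing so changes the data, and one might expect her gains to be repaid when she later restores the old frequencies. This paper asks whether they are repaid and, if not, how large they can be.

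*Example 1.1: Cycling against a monetarist*

Inflation $\pi\in\{0,1\}$ is a fair coin, tossed independently in each period. The central bank cannot affect it. The bank only chooses a procedure $a$ that determines money growth $m$. It can accommodate ($m=\pi$), freeze ($m=0$), or lean against inflation ($m=1-\pi$). The private sector sees $a$ and forms an inflation forecast $e$. Output is $\pi-e$ plus i.i.d. noise with mean zero.

The private sector believes that policy drives money and money drives inflation:

$$a\rightarrow m\rightarrow \pi .$$

It re-estimates both links every period, using all past observations. This DAG is perfect, so long-run average output is zero under every stationary policy. However, suppose the bank rotates through the three procedures, doubling the length of each spell. Section 3 shows that average output then stays bounded above zero from some date on. ∎

The example's bias is small, but much larger ones are possible. Suppose that the variables are finite-valued and that their distribution given the action never changes. For a perfect DAG, and a variable connected to the action, define the variable's *depth* $k$ as the number of minimal sets of nodes that separate the two. The main result is that depth determines how far the forecast can be pushed. The limit is the expected value of the $k$-th record high in an i.i.d. sequence of draws of the variable.

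For a fair coin, the limit is $0.5$, $0.847$, $0.967$ and $0.994$ at depths $0$, $1$, $2$ and $3$. It is approached in environments with sufficiently many actions and values. Thus an agent who believes in the chain $a\to x_1\to x_2\to x_3$, and who never discards an observation, can be led to assign probability above $0.96$ to heads in every period from some date on.

*Plan of the paper*

Section 2 presents the model and Section 3 analyzes the example. Section 4 proves the main result and characterizes the DAGs that are immune to all policies. Section 5 holds the environment fixed and relates fooling to an integrability condition. Section 6 shows that when old data are slowly discounted, this condition is necessary and sufficient for immunity, and periodic policies approach the same record-value bound. Section 7 discusses extensions and related work.

## 2 The Model

Let $N=\{0,1,\dots,n\}$. The variable $x_0$, also denoted $a$, is the principal's action. An *environment* consists of finite sets $X_0,\dots,X_n\subset\mathbb R$ and a strictly positive conditional distribution $q(x_1,\dots,x_n\mid a)$. For $\alpha\in\Delta(X_0)$, let $\alpha\otimes q$ denote the induced joint distribution.

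The agent is described by a DAG $R$ on $N$, where $R(j)$ is the set of parents of $j$. Two nodes are *linked* if one is a parent of the other. A *clique* is a set of pairwise linked nodes. Paths and connectedness ignore the direction of links. As in Spiegler (2016), the agent converts a full-support distribution $p$ into the belief

$$p_R(x)=\prod_{j\in N}p(x_j\mid x_{R(j)}).$$

Time is discrete. In period $t$ the principal chooses $a^t$, the agent observes it and makes his forecasts, and the other variables are drawn from $q(\cdot\mid a^t)$. The realization $x^t$ is then revealed. A *policy* chooses $a^t$ as an arbitrary, possibly random, function of the history. The agent's data after period $t$ are

$$p^t=\frac{\kappa p^0+\sum_{s\le t}\delta_{x^s}}{\kappa+t},\tag{1}$$

where $\delta_x$ is a point mass. The initial distribution $p^0$ has full support and $\kappa>0$. Neither affects the results.

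Fix a target variable $x_i$, $i\ne0$. The agent's forecast and his average error are

$$e^t=\sum_{x_i}p_R^{t-1}(x_i\mid a^t)\,x_i,\qquad B_T=\frac1T\sum_{t\le T}(x_i^t-e^t).$$

**Definition 1** *The agent is **persistently fooled** about $x_i$ if $\liminf_T|B_T|>0$ with positive probability. A DAG is **immune** if this happens for no target, environment and policy.*

Persistent fooling is demanding: the average error must stay away from zero at all large horizons, so the principal cannot exploit a well-chosen stopping date.

If actions are i.i.d. with a full-support distribution $\alpha$, then $p^t\to p=\alpha\otimes q$, and almost surely

$$B_T\longrightarrow E_p(x_i)-\sum_a\alpha_a\sum_{x_i}p_R(x_i\mid a)x_i.\tag{2}$$

Spiegler (2020, Proposition 3) proves that the right-hand side vanishes for every target and every full-support $p$ if and only if $R$ is perfect. His counterexamples for imperfect DAGs use binary variables. Perfection is therefore necessary for immunity.

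## 3 The "Monetary Policy" Example

Return to Example 1.1, and label accommodating, freezing and leaning by $0$, $1$ and $2$. For simplicity the example has some zero probabilities. Section 5 shows that they play no role.

**Proposition 1** *Under the policy $a^t=\lfloor\log_2t\rfloor \bmod 3$, almost surely $\liminf_T B_T>\frac1{50}$.*

**Proof.** Let $t_0,t_1,t_2$ be the time spent so far on each action. Their shares stay bounded away from zero. By the strong law of large numbers, the estimated probabilities of inflation given $m=0$ and $m=1$ are, up to vanishing errors,

$$\pi_0=\frac{t_1+t_2}{t_0+2t_1+t_2},\qquad \pi_1=\frac{t_0}{t_0+t_2}.\tag{3}$$

The forecast is asymptotically $\pi_0$ after action $1$, and $\frac12(\pi_0+\pi_1)$ after actions $0$ and $2$. Average inflation tends to $\frac12$.

Consider the round that begins at date $8^r$, and measure time and accumulated errors in units of $8^r/7$. As $r\to\infty$, the vector $(t_0,t_1,t_2)$ follows the path

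$$(1,2,4)\to(8,2,4)\to(8,16,4)\to(8,16,32).$$

The errors accumulated in the three spells converge to

$$\int_1^8\frac{4-s}{(s+4)(s+8)}\,ds=2\ln\tfrac{12}5-3\ln\tfrac{16}9>0.024,$$

$$\int_2^{16}\frac{ds}{s+6}=\ln\tfrac{11}4>1.011,$$

$$\int_4^{32}\frac{8(s-8)}{(s+8)(s+40)}\,ds=12\ln\tfrac{18}{11}-4\ln\tfrac{10}3>1.093,$$

and partial sums converge uniformly to the corresponding partial integrals. Earlier rounds contribute $\frac18+\frac1{64}+\dots=\frac17$ of this total, which exceeds $0.3$.

In the first spell, the integrand is first positive and then negative, and its integral is positive. The cumulative error thus exceeds $0.3$ while elapsed time is at most $14$, so the average exceeds $0.021$. In the second spell the integrand is at least $\frac1{22}$, so the average remains above $0.021$. In the third spell the integrand is negative only on $[4,8)$, where it integrates to $12\ln\frac{12}{11}-4\ln\frac43>-0.107$. The cumulative error exceeds $1.22$ while elapsed time is at most $56$, so the average again exceeds $0.021$. ■

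Accommodation teaches the private sector that low money growth means low inflation. A freeze then makes it too optimistic. Leaning reverses the correlation in the data, but the reversal is uneven. The freeze has produced many observations with $m=0$, so the estimate $\pi_0$ rises slowly while $\pi_1$ falls quickly. The bank therefore also gains over the spell in which it undoes its earlier lesson.

## 4 General Analysis

Unless stated otherwise, $R$ is perfect and $i$ is connected to $0$.

*Separators*

A *separator* is a subset of $N-\{0,i\}$ that meets every path from $0$ to $i$.

**Definition 2** *The **depth** of $i$, denoted $k$, is the number of inclusion-minimal separators.*

Depth is zero if and only if $i$ is linked to $0$. In a chain, it is the number of intermediate nodes. In general it differs from distance. For instance, if $j\to j+1$ and $j\to j+2$ for all $j$, then node $n\ge3$ has depth $n-2$, although it can be reached from $0$ in $\lceil n/2\rceil$ steps.

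I use two standard facts about perfect DAGs (Lauritzen (1996), Cowell et al. (1999); for clique marginals, see also Spiegler (2020, Corollary 1 and Lemma 1)).

**(F1)** The maximal cliques of a connected component can be arranged in a *junction tree*, in which the cliques containing any given node form a subtree. If $C,C'$ are neighbors in the tree, then $C\cap C'$ meets every path between nodes that belong to cliques on opposite sides of the edge $CC'$.

**(F2)** The belief $p_R$ agrees with $p$ on every clique. Under $p_R$, the variables $x_D$ and $x_{D'}$ are independent given $x_S$ whenever $S$ meets every path between $D$ and $D'$.

The next lemma is close to representations used by Eliaz et al. (2021) and Ellis and Thysen (2022). I prove it in the form needed here.

**Lemma 1** *The minimal separators can be ordered as $S_1,\dots,S_k$ so that, with $S_0=\{0\}$ and $S_{k+1}=\{i\}$:*

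*(a) each $S_j\cup S_{j+1}$ is a clique;*

*(b) the sets that contain any given node are consecutive;*

*(c) $x_{S_0},\dots,x_{S_{k+1}}$ is a Markov chain under $p_R$.*

**Proof.** Take a junction-tree path $C_0,\dots,C_r$ with $0\in C_0$ and $i\in C_r$. By (F1) and (F2), the sequence

$$\{0\},\ C_0\cap C_1,\ \dots,\ C_{r-1}\cap C_r,\ \{i\}$$

satisfies (a)–(c), and each of its terms meets every path from $0$ to $i$. These properties survive the deletion of an interior term that contains one of its neighbors. Delete such terms one at a time until none is left.

By (b), no remaining interior term contains $0$ or $i$, so each is a separator. Also by (b), if one interior term were contained in another, it would be contained in a neighboring interior term, which is impossible.

Finally, suppose that $D\subseteq N-\{0,i\}$ contains none of the interior terms. Pick a node outside $D$ from each of them. By (a), these nodes form a walk from $0$ to $i$, so $D$ is not a separator. The interior terms are therefore exactly the minimal separators. ■

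Let $P_j$ denote conditional expectation given $x_{S_j}$ under $p$. By Lemma 1 and (F2), the agent's forecast from the data $p$ is

$$F(p,a)=(P_0P_1\cdots P_k\,x_i)(a).\tag{4}$$

In words, he samples an observation with action $a$. For $j=1,\dots,k$, he replaces it with a random observation that has the same value of $x_{S_j}$. The forecast is the expected value of $x_i$ in the last observation.

This procedure is well defined whenever $p(a)>0$, even without full support. Moreover, *$F(\cdot,a)$ is continuous on $\{p:p(a)>0\}$.* Indeed, the sampling paths that have positive probability at $p$ have probabilities that are continuous at $p$. These sum to one at $p$, so the remaining paths have vanishing probability nearby.

Define

$$f_a(\alpha)=\sum_{x_{S_1}}q(x_{S_1}\mid a)\,(P_1\cdots P_k\,x_i)(x_{S_1}),$$

where the operators are computed from $\alpha\otimes q$. It equals $F(\alpha\otimes q,a)$ when $\alpha_a>0$. Because $q$ is positive and no separator contains $0$, the function $f_a$ is smooth on the entire closed simplex. Let $\alpha^t$ be the empirical distribution of $a^1,\dots,a^t$.

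**Lemma 2** *Under every policy, almost surely $p^t-\alpha^t\otimes q\to0$ and $e^t-f_{a^t}(\alpha^t)\to0$.*

**Proof.** The outcomes of the successive plays of $a$ can be generated from an i.i.d. sequence drawn in advance. Hence $p^t(\cdot\mid a)\to q(\cdot\mid a)$ for every action that is played infinitely often. This gives the first claim. Eventually only such actions are played, so the first transition in (4) approaches $q(\cdot\mid a^t)$. The other transitions are ratios whose denominators are eventually bounded away from zero, so the first claim applies to them. ■

*Records*

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. For a finitely supported distribution $\nu$, let $Q_\nu$ be the *non-increasing*, right-continuous function on $(0,1)$ for which $Q_\nu(U_0)\sim\nu$. Define

$$\overline r_k(\nu)=E\,Q_\nu(U_0U_1\cdots U_k),\qquad \underline r_k(\nu)=E\,Q_\nu(1-U_0U_1\cdots U_k).$$

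These are the expected $k$-th record high and record low in an i.i.d. sequence drawn from $\nu$. The first draw counts as record zero, and ties are broken by independent uniform labels (see Arnold et al. (1998) on records). In particular, $\overline r_0(\nu)=\underline r_0(\nu)$ is the mean.

Since $-\ln(U_0\cdots U_k)$ has a gamma distribution, every $\nu$ on $[0,1]$ satisfies

$$\overline r_k(\nu)=\int_0^1G_k\big(\nu\{x>y\}\big)\,dy,\qquad G_k(\theta)=\theta\sum_{j=0}^k\frac{(\ln(1/\theta))^j}{j!},\tag{5}$$

with $G_k(0)=0$. After rescaling, this shows that $\overline r_k$ is continuous on $\Delta(X_i)$.

**Lemma 3** *Take any actions $a^1,\dots,a^T$ and positive weights $\lambda_1,\dots,\lambda_T$. Let $\tilde\alpha^t$ be the $\lambda$-weighted empirical distribution of $a^1,\dots,a^t$, and let $\nu$ be the distribution of $x_i$ under $\tilde\alpha^T\otimes q$. Then*

$$\sum_{t\le T}\lambda_t\big[f_{a^t}(\tilde\alpha^t)-\overline r_k(\nu)\big]\le0 .$$

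**Proof.** Consider the probability space of pairs $(s,x)$ with $s\le T$ and $x_0=a^s$, where the probability of $(s,x)$ is proportional to $\lambda_sq(x_1,\dots,x_n\mid a^s)$. Call $s$ the date of the point. Conditional on $s\le t$, the distribution of $x$ is $\tilde\alpha^t\otimes q$.

For each $j$, partition the space into cells according to $x_{S_j}$. Given a function $h$, define

$$(\mathcal M_jh)(s,x)=\max_{s\le t\le T}E\big(h\mid x_{S_j},\ \text{date}\le t\big).$$

Write $Q_h$ for $Q_{\nu'}$ when $h$ has distribution $\nu'$. The maximal inequality of Hardy and Littlewood (1930) takes the form

$$Q_{\mathcal M_jh}(v)\le\frac1v\int_0^vQ_h=E\,Q_h(vU_j),\qquad 0<v<1.\tag{6}$$

To verify it, let $y=Q_{\mathcal M_jh}(v)$ and $D=\{\mathcal M_jh\ge y\}$, so that $\Pr(D)\ge v$. In a cell that meets $D$, let $t$ be the last date at which the cell's running average of $h$ is at least $y$. The part of $D$ in this cell consists exactly of its points with date at most $t$. Summing over cells,

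$$y\le E(h\mid D)\le\frac1{\Pr(D)}\int_0^{\Pr(D)}Q_h\le\frac1v\int_0^vQ_h .$$

Now put $h_{k+1}=x_i$ and $h_j=\mathcal M_jh_{j+1}$. Iterating (6) and integrating over $v$ gives $E\,h_1\le\overline r_k(\nu)$.

Fix $t$ and compute the operators $P_j$ from $\tilde\alpha^t\otimes q$. Backward induction on $j$ shows that $P_j\cdots P_kx_i\le h_j$ at every point with date at most $t$. Averaging over the points with date exactly $t$ yields

$$f_{a^t}(\tilde\alpha^t)\le E(h_1\mid\text{date}=t).$$

Averaging over $t$ with weights $\lambda_t$ completes the proof. ■

We can now state the main result. Let $\nu^T$ be the empirical distribution of $x_i^1,\dots,x_i^T$.

**Proposition 2** *Let $R$ be perfect, and let $i$ be connected to $0$ with depth $k$.*

*(i) In every environment and under every policy, almost surely*

$$\underline r_k(\nu^T)-o(1)\ \le\ \frac1T\sum_{t\le T}e^t\ \le\ \overline r_k(\nu^T)+o(1).$$

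*(ii) For every finitely supported $\nu$ and every $\varepsilon>0$, there are an environment in which $x_i\sim\nu$ whatever the action, and a deterministic history-independent policy, such that almost surely*

$$|e^t-\overline r_k(\nu)|<\varepsilon\quad\text{for all sufficiently large }t.$$

*The same holds with $\underline r_k$ in place of $\overline r_k$.*

**Proof.** Replacing $x_i$ with $-x_i$ exchanges record highs and lows, so it suffices to treat $\overline r_k$.

**(i)** Apply Lemma 3 with equal weights, and then use Lemma 2 and the uniform continuity of $\overline r_k$ on $\Delta(X_i)$.

**(ii)** For $k=0$ this follows from Lemma 2, so let $k\ge1$. Take integers $K\ge2$ and $M>2K^k$, and put $g=\exp(1/\sqrt M)$. I first construct an environment with zero probabilities, and remove them in the last step.

*Step 1: The environment.* Let $X_i$ be the support of $\nu$. All other variables, including the action, take values in $\{0,\dots,M-1\}$, with arithmetic modulo $M$. Given $a$, Nature draws $V$ uniformly from $(0,1)$ and sets $x_i=Q_\nu(V)$. Call $u=\lfloor KV\rfloor$ the *rank* of the observation. Low ranks correspond to high values of $x_i$. Nature then draws the remaining variables uniformly from the solutions of

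$$\sum_{v\in S_j}x_v\equiv a-K^{j-1}u\pmod M,\qquad j=1,\dots,k.\tag{7}$$

I claim that solutions exist, and that given $(a,V)$, each $x_{S_j}$ is uniform on the solutions of its own equation.

Fix $j$. For $j<l\le k$ choose $v_l\in S_l-S_{l-1}$, and for $1\le l<j$ choose $v_l\in S_l-S_{l+1}$. This is possible because distinct minimal separators are incomparable. By Lemma 1(b), a node of the first kind belongs to no set before $S_l$, and a node of the second kind belongs to no set after $S_l$. The chosen nodes are thus distinct and lie outside $S_j$.

Assign arbitrary values to the unchosen unknowns, subject to equation $j$. Equations $j+1,\dots,k$ then successively determine $x_{v_{j+1}},\dots,x_{v_k}$, and equations $j-1,\dots,1$ determine $x_{v_{j-1}},\dots,x_{v_1}$. Every solution of equation $j$ therefore has the same positive number of extensions, which proves the claim.

It follows that $x_{S_j}$ reveals the residue of $a-K^{j-1}u$ and nothing else about $(a,V)$, however the separators overlap.

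*Step 2: The policy.* Let

$$a^t=\lfloor\log_gt\rfloor\bmod M .$$

When the current action is $a$, say that the action $a-d$ has *lag* $d\in\{0,\dots,M-1\}$. Let $\mathcal A(a)$ be the set of action distributions whose probabilities, indexed by lag, are proportional to

$$w_0\in[g^{-M},1],\qquad w_d=g^{-d}\quad(1\le d<M).$$

This is a compact set of full-support distributions. The $l$-th spell lasts $(g-1)g^l+O(1)$ periods. Summing these lengths over each residue class of $l$ shows that the distance from $\alpha^t$ to $\mathcal A(a^t)$ tends to zero.

*Step 3: The forecast.* Fix $\alpha\in\mathcal A(a)$ and run the sampling procedure (4) on $\alpha\otimes q$. Let $V_j$, $u_j$ and $d_j$ be the draw, rank and lag of the $j$-th sampled observation. Initially, $d_0=0$ and $u_0$ is uniform on $\{0,\dots,K-1\}$. By Step 1, the $j$-th replacement selects each rank $u'\in\{0,\dots,K-1\}$ with probability proportional to $w_{d'}$, where

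$$d'\equiv d_{j-1}+K^{j-1}(u_{j-1}-u')\pmod M .$$

Suppose that $d_{j-1}<K^{j-1}$, as is true for $j=1$. There are three cases.

- If $u'<u_{j-1}$, then $1\le d'<K^j$, and the weight lies between $g^{-K^k}$ and $1$.
- If $u'=u_{j-1}$, then $d'=d_{j-1}$, and the weight is at most $1$.
- If $u'>u_{j-1}$, the right-hand side is an integer in $(-K^j,0)$. Hence $d'>M-K^k$, and the weight is at most $g^{K^k-M}$.

Hold $K$ fixed and let $M\to\infty$. Then $g^{-K^k}\to1$ and $g^{K^k-M}\to0$. The conditional distribution of $u_j$ is therefore within total variation distance $1/(u_{j-1}+1)+o(1)$ of the uniform distribution on $\{0,\dots,u_{j-1}\}$. (When $u_{j-1}=0$, this bound is trivial.) Moreover, if $u_j\le u_{j-1}$ then $d_j<K^j$, so the argument applies again.

We can consequently couple $(u_0,\dots,u_k)$ with the chain

$$u_0^*=\lfloor KU_0\rfloor,\qquad u_j^*=\lfloor(u^*_{j-1}+1)U_j\rfloor,$$

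so that they differ with probability at most

$$\sum_{j<k}E\,\frac1{u_j^*+1}+o(1),$$

uniformly in $a$ and $\alpha\in\mathcal A(a)$. By induction, $|u_j^*-KU_0\cdots U_j|\le j+1$. The displayed sum thus vanishes as $K\to\infty$, by dominated convergence.

Since $|V_k-u_k/K|\le1/K$, the draw $V_k$ converges in distribution to $U_0\cdots U_k$ when first $M$ and then $K$ tends to infinity. The limit has no atoms, and $Q_\nu$ is bounded with finitely many jumps. Hence we can choose $K$ and then $M$ so that

$$|F(\alpha\otimes q,a)-\overline r_k(\nu)|=|E\,Q_\nu(V_k)-\overline r_k(\nu)|<\varepsilon/3$$

for all $a$ and all $\alpha\in\mathcal A(a)$.

*Step 4: Full support.* With a small probability, let Nature ignore (7) and draw the variables other than $a$ and $x_i$ independently and uniformly. The environment is now strictly positive, and still $x_i\sim\nu$. By continuity of $F$ and compactness of $\mathcal A(a)$, the forecasts in Step 3 change by less than $\varepsilon/3$ if this probability is small enough. Lemma 2 and Step 2 complete the proof. ■

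The construction exploits the order in which data arrive. Each value of a separator first occurs alongside high values of $x_i$, and only later alongside low ones. The values in current use have not yet received all their bad news. Each replacement in (4) therefore selects a random observation that is better than the previous one, which is how successive records are generated. These distortions compound because each separator passes through the ranks much faster than the next one.

**Corollary 1** *Under the assumptions of Proposition 2, let $X_i\subset[0,1]$ and define*

$$c_k=\max_{0<\theta\le1}\ \theta\sum_{j=1}^k\frac{(\ln(1/\theta))^j}{j!}.$$

*Then $\limsup_T|B_T|\le c_k$ almost surely. For every $\varepsilon>0$, some environment with $X_i=\{0,1\}$ and some policy yield $\liminf_T|B_T|\ge c_k-\varepsilon$ almost surely.*

**Proof.** By (5), $\overline r_k(\nu)$ exceeds the mean of $\nu$ by at most $\max_\theta[G_k(\theta)-\theta]=c_k$, with equality for a suitable Bernoulli distribution. Record lows are symmetric. Apply Proposition 2. ■

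For $k\ge1$, the maximum is attained at $\ln(1/\theta)=(k!)^{1/k}$. We have $c_0=0$, $c_1=1/e$, $c_2\approx0.587$ and $c_3\approx0.726$. Every $c_k$ is below one, but $c_k\to1$. Perfection thus limits the bias, by a margin that disappears as the causal model grows deeper.

**Proposition 3** *An arbitrary DAG is immune if and only if it is perfect and every other node that is connected to $0$ is linked to $0$.*

**Proof.** (**Only if**). An imperfect DAG is fooled by an i.i.d. policy, by (2) and Spiegler's theorem. A perfect DAG with a node of positive depth is fooled by Corollary 1.

(**If**). When $i$ is linked to $0$, Corollary 1 gives $B_T\to0$. When $i$ is not connected to $0$, (F2) implies that $e^t$ is the mean of $x_i$ under $p^{t-1}$. Then $e^{t+1}-e^t=(x_i^t-e^t)/(\kappa+t)$, so the partial sums of $(x_i^t-e^t)/t$ are bounded.

Now, if a bounded sequence $z^t$ has running averages $Z_T$, then

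$$\sum_{t\le T}\frac{z^t}{t}=Z_T+\sum_{t<T}\frac{Z_t}{t+1}.\tag{8}$$

Because $Z_{T+1}-Z_T\to0$, the inequality $\liminf|Z_T|>0$ would force $Z_T$ to have a constant sign eventually, and (8) would diverge. Hence $\liminf|B_T|=0$. ■

An immune agent therefore treats each variable in one of two ways. Either he estimates its dependence on the action directly, or he ignores the action.

## 5 Fixed Environments

Proposition 2(ii) tailors the environment to the agent. Suppose now that $q$ is given. The expected error after action $a$, at frequencies $\alpha$, is

$$b_a(\alpha)=E_q(x_i\mid a)-f_a(\alpha).$$

Spiegler's theorem says that $\sum_a\alpha_ab_a(\alpha)=0$. Playing $a$ moves the frequencies in the direction $\delta_a-\alpha$. The error $b_a(\alpha)$ is therefore the value, in the direction of motion, of the differential form

$$\omega=\sum_ab_a(\alpha)\,d\alpha_a$$

on the simplex. This turns the question of whether gains are repaid into a question about integrals around loops.

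**Definition 3** *The agent's errors are **integrable** if $\omega=d\Phi$ for a smooth function $\Phi$ on $\Delta(X_0)$.*

Since the simplex is convex, errors are integrable if and only if $\omega$ integrates to zero around every smooth interior loop. Equivalently, fix a reference action $a^*$ and use the other actions' frequencies as coordinates. Then the matrix $\partial(f_a-f_{a^*})/\partial\alpha_{a'}$ must be symmetric everywhere. This parallels the relation between Slutsky symmetry and the absence of consumption cycles (Hurwicz and Richter (1979)).

**Proposition 4** *Let $R$ be perfect, and let $i$ be connected to $0$ with depth $k$.*

*(i) If errors are integrable, no policy persistently fools the agent about $x_i$. This is always the case when there are two actions.*

*(ii) Let $k\ge1$, and fix any value sets with $|X_0|\ge3$ and $|X_j|\ge2$ for all $j$. Then persistent fooling is possible for some $q$, and errors fail to be integrable for Lebesgue-almost every $q$.*

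**Proof.** **(i)** Since $\alpha^t-\alpha^{t-1}=(\delta_{a^t}-\alpha^{t-1})/t$,

$$\Phi(\alpha^t)-\Phi(\alpha^{t-1})=\frac{b_{a^t}(\alpha^{t-1})}{t}+O(t^{-2}).$$

The partial sums of $b_{a^t}(\alpha^{t-1})/t$ are thus bounded. By (8), the running averages of $b_{a^t}(\alpha^{t-1})$ approach zero along a subsequence. By Lemma 2, they differ from $B_T$ by $o(1)$ almost surely. With two actions the simplex is an interval, on which every smooth form is integrable.

**(ii)** Embed Example 1.1 as follows. Use two values of $x_i$ to represent $\pi$. Let every other non-action variable be a copy of $m$, coded by two of its values. Let any additional actions duplicate action $2$. Every separator now carries exactly the information $m$. Hence $P_1=\dots=P_k$, and forecasts are those of Section 3, up to an affine change of scale.

Under the policy of Proposition 1, the frequency of the current action stays bounded away from zero. By continuity of $F$ and Lemma 2, persistent fooling survives any sufficiently small perturbation that makes $q$ strictly positive.

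In the example $b_0=b_2$, so $\omega=\frac12(\pi_1-\pi_0)\,d\alpha_1$. By (3), shifting frequency from action $2$ to action $0$ strictly raises $\pi_1-\pi_0$. Some interior loop therefore has a non-zero integral. This too survives duplication of actions and small perturbations. Thus, for some positive $q$, the symmetry condition fails at some interior $\alpha$ and some pair of actions. At that $\alpha$, the difference between the two derivatives is a rational function of $q$ that is not identically zero. Its zeros form a null set. ■

I do not claim that non-integrability alone permits persistent fooling under (1). It is, however, the exact criterion for an agent whose memory fades slowly.

## 6 Fading Memory

So far, the principal has needed ever longer spells in order to move an ever larger dataset. Replace (1) with the constant-gain rule familiar from macroeconomic learning (Evans and Honkapohja (2001)):

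$$p^t=(1-\gamma)p^{t-1}+\gamma\delta_{x^t},\qquad 0<\gamma<1.$$

In this section, $\alpha^t$ denotes the action marginal of $p^t$. A policy is *periodic* if actions are drawn independently from a periodic sequence of distributions.

**Proposition 5** *Let $R$ be perfect, and let $i$ be connected to $0$ with depth $k$.*

*(i) Fix an environment. If errors are integrable, then $\limsup_T|E\,B_T|\to0$ as $\gamma\to0$, uniformly over policies. Otherwise there is $c>0$ such that, for every small $\gamma$, one periodic policy yields $\liminf_TE\,B_T>c$ and another yields $\limsup_TE\,B_T<-c$.*

*(ii) Fix an environment in which $x_i\sim\nu$ whatever the action. Then*

$$\limsup_T\frac1T\sum_{t\le T}E\,e^t\le\overline r_k(\nu)+o(1)\quad\text{as }\gamma\to0,$$

*uniformly over policies. Conversely, for every $\varepsilon>0$ there is such an environment in which, for every small $\gamma$, a periodic policy yields $E\,e^t>\overline r_k(\nu)-\varepsilon$ for all large $t$.*

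**Proof.** I first show that, uniformly over policies,

$$\limsup_T\frac1T\sum_{t\le T}E\,|e^t-f_{a^t}(\alpha^{t-1})|\longrightarrow0\quad\text{as }\gamma\to0.\tag{9}$$

The discrepancy $D^t=p^t-\alpha^t\otimes q$ satisfies

$$D^t=(1-\gamma)D^{t-1}+\gamma(\delta_{x^t}-\delta_{a^t}\otimes q).$$

The last bracket has conditional mean zero and expected squared Euclidean norm at most one. Hence $\limsup_tE\|D^t\|^2\le\gamma$.

Fix $\rho\le\frac12$ and let $\gamma\le\rho$. The function $F(\cdot,a)$ is uniformly continuous on $\{p:p(a)\ge\rho\}$. Periods with $\alpha^{t-1}_{a^t}\ge\rho$ therefore make a contribution to (9) that vanishes with $\gamma$.

To count the other periods, note that $\min\{\alpha^t_a,2\rho\}$ never falls by more than $2\gamma\rho$ in one period. It rises by at least $\gamma/2$ whenever $a^t=a$ and $\alpha_a^{t-1}<\rho$. For each action, such periods thus have long-run frequency at most $4\rho$. Letting $\gamma\to0$ and then $\rho\to0$ proves (9).

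**(i)** By (9), we may replace $E\,B_T$ with the expected average of $b_{a^t}(\alpha^{t-1})$. If errors are integrable, then

$$\Phi(\alpha^t)-\Phi(\alpha^{t-1})=\gamma\, b_{a^t}(\alpha^{t-1})+O(\gamma^2),$$

and summing shows that this average is $O(\gamma)$ in the long run.

Otherwise, take a smooth interior loop $\ell$ with $\oint_\ell\omega\ne0$. Its orientation determines the sign. Parametrize it with a period $L$ so long that $\ell+\ell'$ is strictly positive. Put

$$J=\lceil L/\gamma\rceil,\qquad \ell^t=\ell(tL/J),\qquad \sigma^t=\ell^{t-1}+\frac{\ell^t-\ell^{t-1}}\gamma .$$

For small $\gamma$, the $\sigma^t$ form a $J$-periodic sequence of probability vectors. Draw $a^t$ from $\sigma^t$. Because $\ell^t=(1-\gamma)\ell^{t-1}+\gamma\sigma^t$, the argument used for $D^t$ gives $\limsup_tE\|\alpha^t-\ell^t\|^2\le\gamma$. The long-run expected average of $b_{a^t}(\alpha^{t-1})$ is therefore within $O(\sqrt\gamma)$ of

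$$\frac1J\sum_{t=1}^J\sigma^t\cdot b(\ell^{t-1})=\frac1{J\gamma}\sum_{t=1}^J(\ell^t-\ell^{t-1})\cdot b(\ell^{t-1}).$$

This converges to $\frac1L\oint_\ell\omega$ as $\gamma\to0$.

**(ii)** Apply Lemma 3 with $\lambda_t=(1-\gamma)^{-t}$. All weighted partial sums of $f_{a^t}(\tilde\alpha^t)-\overline r_k(\nu)$ are non-positive. Since $1/\lambda_t$ is positive and decreasing, summation by parts shows that the unweighted partial sums are non-positive too. For large $t$ we have $\|\tilde\alpha^t-\alpha^{t-1}\|=O(\gamma)$, so (9) gives the upper bound.

For the converse, use the environment of Proposition 2(ii), and raise the action by one, modulo $M$, every $\lceil(\ln g)/\gamma\rceil$ periods. As $\gamma\to0$, the discount applied to the data over one spell tends to $1/g$. For small $\gamma$ and large $t$, the distribution $\alpha^{t-1}$ is thus arbitrarily close to $\mathcal A(a^t)$. Steps 3 and 4, continuity of $F$, and the bound on $D^t$ give the result. (For $k=0$, a constant action suffices.) ■

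Together, Propositions 4 and 5 show that the phenomenon does not rely on a specially designed environment. With positive depth, at least three actions and non-constant variables, an agent whose memory fades slowly can be biased in either direction in almost every environment.

## 7 Discussion

### 7.1 Feedback from Forecasts

I assumed that the variables in the agent's DAG are drawn from a fixed $q$. This allows forecasts to affect variables outside the DAG, such as output in Example 1.1. If they affect variables inside it, or if the environment drifts, the upper bound survives at the cost of one more record.

**Remark 1** *Let $R$ be perfect, let $i$ be connected to $0$ with depth $k$, and let data accumulate according to (1). For every sequence $x^1,x^2,\dots$ in the given finite sets, the bounds of Proposition 2(i) hold with $k+1$ in place of $k$.*

**Proof.** Repeat the proof of Lemma 3 on the realized observations, treating the initial data as having date zero. Add the function $h_0=\mathcal M_0h_1$, whose mean is at most $\overline r_{k+1}(\nu^T)+o(1)$. The forecast $e^t$ is at most the average of $h_1$ over the earlier observations with action $a^t$. On the $l$-th play of that action, including the current observation changes this average by $O(1/l)$. Thus $e^t\le h_0(t,x^t)+O(1/l)$, and the error terms sum to $O(\ln T)$. The lower bound is symmetric. ■

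### 7.2 Many Agents

The environment in Proposition 2(ii) depends on the DAG. A principal who faces agents with different DAGs can still fool them together. Take the construction for $k=1$, and set *all* variables other than $a$ and $x_i$ equal to $a-u$. In every perfect DAG on $N$ in which $i$ has positive depth, the operators $P_1,\dots,P_k$ then coincide. There are finitely many such DAGs, so one perturbation in Step 4 serves for all. A single environment and policy therefore hold every late forecast of every such agent close to $\overline r_1(\nu)$.

### 7.3 Related Literature

The model of beliefs is due to Spiegler (2016), and the question of systematic fooling to Spiegler (2020). His steady-state theorem holds at every date in the present model. Propositions 2 and 3 determine how much it restricts the errors that the agent actually makes. Eliaz et al. (2021) conduct a static worst-case analysis of recursive linear models. They show that longer models can distort *correlations* more, while means and variances remain correct. Here depth governs the distortion of the mean forecast itself. Ellis and Thysen (2022) use separators and junction trees to identify a perfect DAG from choices, and Lemma 1 follows their approach.

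That a non-stationary strategy can outperform every stationary one against a learner is well known (Deng et al. (2019)). The closest results concern persuasion. Chen and Lin (2023), Lin and Chen (2024) and Jain and Perchet (2024) give examples in which a sender beats the static benchmark against a receiver who responds to historical averages. At depth one, the separator plays the role of their message, and I claim no novelty for that basic mechanism. The contribution here is the exact limit for every perfect DAG, which shows how distortions compound across estimated links and identifies the graph statistic that controls them. The lower bound also holds in every late period, although the agent observes the principal's action and the environment never changes.

Several tools are borrowed. Action frequencies serve as the state variable in the analysis of misspecified learning by Esponda et al. (2021). Geometrically lengthening cycles go back to Shapley (1964). Inequality (6) is classical, and Blackwell and Dubins (1963) develop its counterpart for martingales. The sums in (7) are the additive secret-sharing device of cryptography.

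The environments that approach the bound in Proposition 2 are large, and I have assumed that the principal can commit to a policy. The exact bound for a given number of actions, and the cycles that survive without commitment, remain open.
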